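# Safe-set collapse in iterative risk-constrained MPC: A threshold for the decay of the ambiguity radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative distributionally robust model predictive control (MPC) stores past trajectories as terminal constraints and deletes those that fail the risk constraint when new samples arrive. We study whether it converges to the risk-constrained optimum. We consider smooth nonlinear tasks of bounded duration with a unique, regular and nondegenerate optimum. The uncertainty has finite support, and the ambiguity sets are total variation or Wasserstein balls with radius proportional to $n^{-\alpha}$, $0<\alpha\le1/2$. The outcome is governed by the exit exponent $p$ of Brownian motion from a cone determined by the active risk constraints.

Consider the event that the best stored cost eventually stays close enough to the optimum. If $\alpha p<1$, the iterations converge almost surely on this event. If $\alpha p>1$, then on this event the safe set collapses to a fixed finite set in a positive fraction of all iterations, and the best stored cost converges to the optimum with probability zero. For $d$ uncorrelated active constraints, $p=d$. In an explicit convex family both conclusions hold globally, and three independent constraints cause linear regret at the standard radius $n^{-1/2}$. Finally, lowering the radius in steps gives the rate $\log j/\sqrt j$ on the same event for every $p$, and all iterations are simultaneously safe with prescribed confidence.

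## I. Introduction

Learning MPC improves a repeated task by using earlier trajectories as its terminal set. Its analysis rests on the fact that this set only grows. When the constraints are estimated from data, a trajectory that once looked safe may later look unsafe. The scheme of Zolanvari and Cherukuri [1] therefore tests every stored trajectory after every iteration and deletes those that fail. Whether its iterations converge to the optimum is left open in [1].

Consistency of the risk estimates does not settle this question. Good trajectories touch the estimated constraints, so an arbitrarily small change in the estimate can delete them. We show that this effect can stop learning altogether, even for convex problems.

*Literature review:* Learning MPC was introduced in [2]. For linear-quadratic problems with known constraints, [3] shows that its fixed points are optimal under a constraint qualification on short time windows. We use the multiplier-matching argument of that paper. Sensitivity to the initial route in nonconvex tasks is addressed in [4]. The failure studied here has a different cause.

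For estimated constraints, [1] proves recursive feasibility and per-iteration safety. It obtains cost improvement when consecutive ambiguity sets are nested. The follow-up [5] reduces the computational effort and keeps the deletion rule. In [6], unknown polyhedral constraints are learned across iterations with guarantees on constraint satisfaction. Consistency of distributionally robust MPC is proved in [7] for a scheme whose terminal set is not built from stored trajectories. We know of no earlier analysis of the long-run effect of deletion.

Exit times from cones are studied for Brownian motion in [8], [9], for random walks in [10], and for planar walks with vanishing drift in [11]. The critical value $p=2$, which we meet at $\alpha=1/2$, also governs the existence of cone points of Brownian paths [12]. The radius schedule of Section VII is related to the use of epochs in confidence sequences [13] and in rarely switching bandit algorithms [14].

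*Setup and contributions:* Sections III and IV describe the problem, the regularity assumptions and the algorithm of [1], which we do not modify. Section V shows that, near the optimum, the algorithm converges if infinitely many trajectories are never deleted.

Section VI contains the main result, whose mechanism is as follows. Multiplied by the sample size, the safety margins of a stored trajectory form a random walk, and the trajectory is deleted when this walk leaves an orthant. A shrinking radius adds an inward drift of order $n^{-\alpha}$. This suggests that a trajectory created at sample size $n$ survives forever with probability about $n^{-\alpha p}$, which is summable exactly when $\alpha p>1$. Theorems VI.1 and VI.2 prove that $\alpha p=1$ is indeed the threshold, although the trajectories depend on the whole history.

The convergence statement holds on the event that the best stored cost eventually stays below a suitable level. Non-convergence of the best stored cost needs no such condition. It extends to the closed-loop cost when the task cannot be solved from a finite safe set that avoids the active states of the optimum.

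Section VII shows that staircase radii remove the condition on $p$. Section VIII gives a convex family on which all conclusions hold with probability one. There, two radius sequences whose ratio tends to one produce, respectively, linear regret and regret $O(\sqrt M\log M)$ over $M$ iterations. We do not treat the boundary case $\alpha p=1$.

## II. Preliminaries

*1) Notation:* Inequalities between a vector and a scalar hold coordinatewise. The letters $c,C$ denote positive constants that may change from line to line. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for large $n$. The uncertainty $w$ has distribution $\mathbb P$ on a finite set $\mathcal W$. The samples $w_1,w_2,\dots$ are i.i.d. copies of $w$, with joint law $\Pr$, natural filtration $(\mathcal F_n)$ and empirical distributions $\widehat{\mathbb P}_n$. By the law of the iterated logarithm (LIL), $\|\widehat{\mathbb P}_n-\mathbb P\|_1=O(\sqrt{\log\log n/n})$ almost surely (a.s.).

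*2) Conditional value-at-risk:* For $\beta\in(0,1)$,
$$\operatorname{CVaR}^\mu_\beta[Z]=\min_{v\in\mathbb R}\big\{v+\beta^{-1}\mathbb E^\mu[Z-v]_+\big\}.\tag{1}$$
The minimum is attained at any $v$ with $\mu(Z>v)\le\beta\le\mu(Z\ge v)$.

*3) Exit exponents:* We use the following result of [8], [9]; see also [10, eq. (1)]. Let a standard Brownian motion start inside a nonempty open convex polyhedral cone in $\mathbb R^m$, other than $\mathbb R^m$. The probability that it stays in the cone until time $t$ is asymptotic to a positive constant times $t^{-p/2}$. Here $p=1$ if $m=1$. Otherwise
$$p=\sqrt{\lambda_1+(m/2-1)^2}-(m/2-1),$$
where $\lambda_1$ is the first Dirichlet eigenvalue of the spherical section of the cone.

Let $h:\mathcal W\to\mathbb R^d$ have mean zero, with $h(w^\circ)<0$ for some outcome $w^\circ$ of positive probability. In the span of $h_1,\dots,h_d$ in $L^2(\mathbb P)$, the cone $\{v:\langle h_k,v\rangle>0\ \forall k\}$ is then nonempty. We denote its exponent by $p(h)$. If $B$ is a Brownian motion with covariance $\operatorname{Cov}(h(w))$, comparison with translates of the cone gives, for every $a>0$,
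$$\Pr\big(B>-a\text{ on }[0,t]\big)\asymp t^{-p(h)/2}.\tag{2}$$
Adding coordinates to $h$ cannot decrease $p(h)$. If the coordinates are uncorrelated, then $p(h)=d$. If $d=2$ and their correlation is $\rho$, then $p(h)=\pi/\arccos(-\rho)$.

## III. Problem Statement

Let $\mathcal X,\mathcal U$ be compact, let $x_S\ne x_F$, and let $f(x_F,0)=x_F$. With
$$R(x):=\operatorname{CVaR}^{\mathbb P}_\beta[g(x,w)]-\delta,$$
the problem is
$$\begin{aligned}J^*:=\min\ &\sum_{t\ge0}r(x_t,u_t)\\ \text{s.t. }&x_0=x_S,\quad x_{t+1}=f(x_t,u_t),\\ &x_t\in\mathcal X,\quad u_t\in\mathcal U,\quad R(x_t)\le0.\end{aligned}\tag{3}$$

**Assumption III.1** *(Problem data):*

1. Every point of $\mathcal W$ has positive probability, and $g$ is continuous.
2. The map $f$ is $C^2$, and $\mathcal X,\mathcal U$ are described by finitely many $C^2$ inequalities.
3. We have $r(x_F,0)=0$ and $r(x_F,u)>0$ for $u\ne0$. For $x\ne x_F$, $r$ agrees with a $C^2$ function $\tilde r\ge r_0>0$.
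4. A finite trajectory $z^0$ from $x_S$ to $x_F$ is given. It has cost $J^0$, and its states satisfy $g(x,w)\le\delta$ for all $w$. •

Item 3 enforces the finite arrival times assumed in [1]. It holds, for instance, under a time penalty. Tasks of fixed duration are included by putting a discrete clock in the state. Derivatives then refer to the other coordinates.

A *trajectory* is a sequence $z=(x_0,u_0,\dots,u_{\tau-1},x_\tau)$ from $x_S$ to $x_F$ that obeys the dynamics and the constraints $\mathcal X,\mathcal U$. Its cost is $J(z)=\sum_{t<\tau}\tilde r(x_t,u_t)$. Cutting it at its first visit to $x_F$ can only lower the cost. Trajectories with $J\le J^0$ have length at most $T:=\lfloor J^0/r_0\rfloor$. They form a compact space in which different lengths lie in different components. A trajectory is *feasible* if $R\le0$ along it. For each length, (3) is a finite-dimensional nonlinear program, and KKT points refer to that program.

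A *contact* of a feasible trajectory is a time $0<t<\tau$ with $R(x_t)=0$.

A state is *simple* if the following holds on a neighborhood of it. The functions $g(\cdot,w)$ are $C^2$. There are a function $v$ and a fixed partition $\mathcal W=\mathcal W_-\cup\mathcal W_0\cup\mathcal W_+$ such that $g(x,w)$ is smaller than, equal to, or larger than $v(x)$ on the three parts, and
$$0<\mathbb P(\mathcal W_+)<\beta<\mathbb P(\mathcal W_+\cup\mathcal W_0).$$
On that neighborhood $R$ is $C^2$, and we define
$$h_x(w):=\beta^{-1}\Big([g(x,w)-v(x)]_+-\mathbb E^{\mathbb P}[g(x,\cdot)-v(x)]_+\Big).$$

The *window* $[s,s+k]$ has variables $u_s,x_{s+1},\dots,x_{s+k-1},u_{s+k-1}$. Its constraints are the dynamics and input constraints at times $s,\dots,s+k-1$, and the state and risk constraints at times $s+1,\dots,s+k-1$. No other constraint involves its variables.

Fix the MPC horizon $K\ge2$. A feasible trajectory of length $\tau\ge K$ is *regular* if:

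- its contact states are simple, and some outcome $w^\circ$ satisfies $h_{x_t}(w^\circ)<0$ at all contacts;
- on each window of length $K-1$ or $K$, the gradients of the dynamics and of the active inequalities with respect to the window variables are linearly independent.

The second condition is a window constraint qualification of the kind used in [3]. With $d$ contacts, an outcome $w^\circ$ exists whenever $d\beta\le1$, because the sets $\mathcal W_+$ cannot then cover $\mathcal W$.

For regular $z$, let $p(z)$ be the exit exponent of the family $(h_{x_t})$ indexed by its contacts. We put $p(z)=0$ if there are no contacts.

**Assumption III.2** *(Nondegenerate optimum):* Problem (3) has a unique optimal trajectory $z^*$. It is regular, has contacts $t_1,\dots,t_d$ with $d\ge1$, and satisfies strict complementarity and the second-order sufficient condition. •

Both assumptions hold throughout the paper. We write $p^*:=p(z^*)$.

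A level $\bar J\in(J^*,J^0]$ is *admissible* if all feasible trajectories with $J\le\bar J$ are regular and $z^*$ is the only KKT point among them. Let $\bar p(\bar J)$ be the supremum of $p(z)$ over these trajectories.

**Lemma III.1** *(Levels near the optimum):* Every $\bar J$ close enough to $J^*$ is admissible, and $\bar p(\bar J)\to p^*$ as $\bar J\downarrow J^*$.

*Proof.* By compactness and uniqueness, the trajectories concerned approach $z^*$. Regularity is an open condition among feasible trajectories, and Assumption III.2 makes $z^*$ an isolated KKT point [15]. This gives admissibility.

Let $q>p^*$ and let $z$ be near $z^*$. Its contacts are among those of $z^*$. By Proposition A.1(b), the associated walk reaches height $C\sqrt m$ while staying nonnegative with probability at least $cm^{-q/2}$. For large $C$, Kolmogorov's inequality shows that it then stays nonnegative for $m$ more steps with probability at least $1/2$. Proposition A.1(a) now gives $p(z)\le q$. ∎

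## IV. The Iterative Scheme and Its Safe Set

### A. The algorithm

Let $\varrho$ be a metric on $\mathcal W$. Let $\mathcal D_n$ be the ball of radius $\theta_n\to0$ around $\widehat{\mathbb P}_n$ in the associated 1-Wasserstein distance. The discrete metric gives total variation. Put
$$R_n(x):=\max_{\mu\in\mathcal D_n}\operatorname{CVaR}^\mu_\beta[g(x,w)]-\delta .$$
By (1), there is $C_0\ge1$ such that
$$|R_n-R|\le e_n:=C_0\big(\|\widehat{\mathbb P}_n-\mathbb P\|_1+\theta_n\big)\quad\text{on }\mathcal X.$$
Note that $e_n\to0$ a.s.

The algorithm of [1] starts with $\mathcal S^0=\{z^0\}$ and $N_0\ge1$ samples. We say that iteration $j$ is *born* at $n=N_{j-1}$. It has three steps.

1. Run MPC from $x_S$ to $x_F$ with horizon $K$ and risk constraint $R_n\le0$. The terminal state must lie on a trajectory in $\mathcal S^{j-1}$, and the terminal cost is its least stored cost-to-go. Call the result $z^j$, with cost $J^j$ and length $T_j$.
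2. Collect $T_j$ samples, so that $N_j=N_{j-1}+T_j$.
3. Let $\mathcal S^j$ consist of the trajectories in $\mathcal S^{j-1}\cup\{z^j\}$ along which $R_{N_j}\le0$.

Stored trajectories are labelled by their iteration. Ties are broken by any measurable rule based on the first $N_{j-1}$ samples. Let $V^j$ be the least cost of a trajectory in $\mathcal S^j$.

An iteration, or its trajectory, is *permanent* if the trajectory is never deleted. Since $e_n\to0$, permanent trajectories are feasible.

Let $z^{j,t}$ consist of the closed loop up to time $t$, the optimal plan at time $t$, and the best stored continuation, cut at $x_F$. The usual shifting argument [1], [2] shows that $J(z^{j,t})$ is nonincreasing in $t$. Hence
$$J^j\le J(z^{j,t})\le V^{j-1}\le J^0,\qquad 1\le T_j\le T,\tag{4}$$
and $R_n\le0$ along $z^j$ and $z^{j,t}$. Optimality of the plan also gives the following comparison principle.

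**(CP)** Suppose a trajectory $\hat z$ satisfies $R_n\le0$, agrees with $z^j$ up to $x_t$, and agrees with a member of $\mathcal S^{j-1}$ from $x_{t+K}$ on. Then $J^j\le J(\hat z)$.

Our results refer to the event
$$\mathcal E(\bar J):=\{V^j\le\bar J\text{ for all large }j\}.$$
The event $\mathcal E(J^0)$ is certain. For any $\bar J>J^*$, convergence of $V^j$ to $J^*$ is possible only on $\mathcal E(\bar J)$.

### B. Safety margins as random walks

**Lemma IV.1** *(Local form of the robust risk):* Near a simple state, and for $e_n$ small enough,
$$R_n(x)=R(x)+\frac1n\sum_{i\le n}h_x(w_i)+\theta_nb(x),\tag{5}$$
where
$$b(x):=\max_{w\ne w'}\frac{h_x(w')-h_x(w)}{\varrho(w,w')}>0.$$
In particular, $R_n-R$ is Lipschitz there with constant $O(e_n)$.

*Proof.* For small $e_n$, every $\mu\in\mathcal D_n$ satisfies $\mu(\mathcal W_+)<\beta<\mu(\mathcal W_+\cup\mathcal W_0)$. So $v(x)$ attains (1), and $\operatorname{CVaR}^\mu_\beta[g(x,w)]-\delta=R(x)+\mathbb E^\mu h_x$. On $\mathcal D_n$ we have $\mathbb E^\mu h_x\le\mathbb E^{\widehat{\mathbb P}_n}h_x+\theta_nb(x)$. Equality is attained by moving mass $\theta_n/\varrho(w,w')$ along a maximizing pair, which is possible for small $e_n$. ∎

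Define the *slack* of such a state by
$$Y_m(x):=-mR(x)-\sum_{i\le m}h_x(w_i)-m\theta_mb(x).$$
It equals $-mR_m(x)$ whenever (5) applies, and it always satisfies
$$Y_{m+1}(x)-Y_m(x)=-h_x(w_{m+1})-R(x)-\big((m+1)\theta_{m+1}-m\theta_m\big)b(x).\tag{6}$$

## V. Progress Made by Permanent Trajectories

We first pass from windows to whole trajectories. The argument is that of [3].

**Lemma V.1** *(Matching multipliers):* Let $z$ be regular and let $\varphi$ be a linear functional. Suppose that on each window of length $K$, $\varphi$ is a combination of the gradients of the active window constraints. Then $\varphi$ is a combination of the gradients of all active constraints, with the same coefficients.

*Proof.* Two consecutive windows overlap in a window of length $K-1$, whose constraints are exactly those common to both. Restrict both representations to the overlap. By linear independence, the common coefficients agree. Each constraint thus receives a single coefficient. Every variable lies in some window, and that window contains all constraints involving it. ∎

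In particular, a regular trajectory that is a KKT point on every window of length $K$ is a KKT point.

Let $\Xi$ be the null space of the active gradients at $z^*$. Let $\Xi_t\subset\Xi$ consist of the vectors supported on the window $[t,t+K]$. By the lemma, a functional that vanishes on every $\Xi_t$ vanishes on $\Xi$. Therefore
$$\Xi=\textstyle\sum_t\Xi_t.\tag{7}$$

**Lemma V.2** *(Good iterations touch the constraints):* For each $\epsilon>0$ there is $\eta>0$ with the following property. Let $n=N_{j-1}$, $e_n\le\eta$ and $V^{j-1}\le J^*+\eta$. Then $\|z^j-z^*\|\le\epsilon$, and every inequality active at $z^*$ is active at $z^j$, with $R_n$ in place of $R$.

*Proof.* By (4), compactness and uniqueness, $z^j$ and all $z^{j,t}$ are close to $z^*$ for small $\eta$. In particular they have its length $\tau$.

Suppose a trajectory $z$ near $z^*$ minimizes $J$ over a window of length $K$ under the constraint $R_n\le0$. Let $c_i\le0$ be a window inequality active at $z^*$, with multiplier $\lambda_i>0$. By regularity there is a window direction $\xi$ that preserves the linearized dynamics at $z^*$, has $\nabla c_i\cdot\xi=1$, and has $\nabla c_l\cdot\xi=-\kappa$ for the other active window inequalities. For small $\kappa>0$,
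$$\nabla J\cdot\xi=-\lambda_i+\kappa\textstyle\sum_{l\neq i}\lambda_l<0.$$
The implicit function theorem gives a curve through $z$ that changes only window variables, obeys the dynamics, and has initial velocity close to $\xi$. Along it, $J$ and the other active inequalities initially decrease. This remains true with $R_n$ in place of $R$, by Lemma IV.1. Minimality therefore forces $c_i$ to be active at $z$.

For $t<\tau-K$, apply this to $z^{j,t}$ on $[t,t+K]$. That trajectory shares $u_t$ and $x_{t+1}$ with $z^j$. On the last window apply it to $z^j$ itself, which is a minimizer there because $J^j\le J(z^{j,\tau-K})$. This covers all inequalities. ∎

**Lemma V.3** *(Logarithmically many permanent iterations suffice):* There are $\eta,C>0$ such that the following holds for $0<e\le\eta$. If at least $C\log(1/e)$ permanent iterations $i$ satisfy $V^{i-1}\le J^*+\eta$ and $e_{N_{i-1}}\le e$, then one of them has $J^i\le J^*+Ce$.

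*Proof.* Call a trajectory *$e$-active* if each inequality active at $z^*$ takes a value in $[-e,e]$ on it. The iterations in question are $e$-active by Lemma V.2. Let $H$ be the Hessian of the Lagrangian at $z^*$. For $e$-active $z$, Taylor expansion of the Lagrangian gives
$$J(z)-J^*=\tfrac12(z-z^*)^\top H(z-z^*)+o(\|z-z^*\|^2)+O(e).\tag{8}$$

We claim that for some $\kappa,\eta>0$, any two such iterations $i<i'$ satisfy
$$D^2>e/\kappa\ \Longrightarrow\ \|z^i-z^{i'}\|>\kappa D,\qquad D:=\|z^{i'}-z^*\|.\tag{9}$$
Otherwise, letting $\kappa,\eta\to0$ gives counterexamples with $D\to0$, $e=o(D^2)$ and $\|z^i-z^{i'}\|=o(D)$. Along a subsequence, $(z^{i'}-z^*)/D$ tends to a unit vector $\nu\in\Xi$.

Fix $t$ and $\xi\in\Xi_t$. Take $z^{i'}$ up to $x_t$, the window variables of $z^{i'}+D\xi$, and $z^i$ from $x_{t+K}$ on. This vector equals $z^*+D(\nu+\xi)+o(D)$. So the window constraints active at $z^*$, including the dynamics, have values $o(D)$ on it. By regularity, a correction of size $o(D)$ in the window variables sets the active risk constraints to $R=-e$ and the other active constraints to zero.

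The resulting trajectory $\hat z$ is $e$-active and satisfies the hypotheses of (CP) at iteration $i'$. Thus $J^{i'}\le J(\hat z)$. Using (8), dividing by $D^2$ and passing to the limit gives
$$\nu^\top H\nu\le(\nu+\xi)^\top H(\nu+\xi)\qquad\text{for all }\xi\in\Xi_t.$$
Hence $H\nu$ is orthogonal to every $\Xi_t$, and to $\Xi$ by (7). Then $\nu^\top H\nu=0$, which contradicts the second-order condition. This proves (9).

By (9) and a packing bound, each dyadic shell around $z^*$ contains a bounded number of our iterations with $D^2>e/\kappa$. Only $O(\log(1/e))$ shells are relevant. So one iteration has $D^2\le e/\kappa$, and (8) finishes the proof. ∎

**Proposition V.1** *(Permanence implies convergence):* Let $\bar J$ be admissible. The following hold a.s. on $\mathcal E(\bar J)$.

(i) If infinitely many iterations are permanent, then $z^j\to z^*$, $J^j\to J^*$ and $V^j\to J^*$.

(ii) Suppose that $\sqrt{\log\log n/n}=o(\theta_n)$ and that $\theta_m\asymp\theta_n$ uniformly for $m\in[n,2n]$. Suppose also that the number of permanent iterations born in $[n,2n]$, divided by $\log n$, tends to infinity along the powers of two. Then $J^j-J^*\asymp\theta_j$.

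*Proof.* (i) Choose permanent iterations $i_1<i_2<\cdots$ with $z^{i_k}\to z$. The limit is feasible with $J(z)\le\bar J$, so it is regular.

Suppose $z$ is not a KKT point on some window $[t,t+K]$. By linear independence, some window direction preserves the linearized dynamics and strictly decreases $J$ and all active inequalities. The implicit function theorem then gives a nearby segment with the same endpoints, strictly satisfied inequalities, and cost lower by some $\eta>0$.

The Jacobian of the dynamics is still onto at this segment. For large $k$ we can therefore perturb it to join $x_t^{i_k}$ to $x_{t+K}^{i_{k-1}}$. Since $e_n\to0$, (CP) applies and gives $J^{i_k}\le J(z)-\eta+o(1)$. This contradicts $z^{i_k}\to z$.

So $z$ is a KKT point by Lemma V.1, and $z=z^*$. Hence $\limsup J^j\le\limsup V^j\le J^*$. Compactness, uniqueness and $e_n\to0$ give the remaining claims.

(ii) Let $n=N_{j-1}\asymp j$ be large, and choose a power of two $m\in(n/8,n/4]$. By (i), Lemma V.3 applies with $e=C\theta_m$ to the permanent iterations born in $[m,2m]$. They are all stored at iteration $j$, so $J^j\le J^*+C\theta_n$.

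For the lower bound, Lemma V.2 shows that the Lagrangian at $z^j$ equals $J^j+\sum_k\lambda_kR(x^j_{t_k})$, where $\lambda_k>0$ are the risk multipliers. It also shows that $z^j-z^*$ is within $O(e_n+\|z^j-z^*\|^2)$ of $\Xi$. By the second-order condition, the Lagrangian is then at least $J^*-Ce_n^2$. Finally, $R_n(x^j_{t_k})=0$, (5) and the LIL give $-R(x^j_{t_k})\ge c\theta_n$. ∎

## VI. The Threshold

### A. Convergence below the threshold

**Theorem VI.1** *(Convergence):* Let $\theta_n=\bar\theta n^{-\alpha}$ with $\bar\theta>0$ and $0<\alpha\le1/2$. Let $\bar J$ be admissible with $\alpha\bar p(\bar J)<1$. Then a.s. on $\mathcal E(\bar J)$, infinitely many iterations are permanent, $z^j\to z^*$, and $J^j,V^j\to J^*$. If $\alpha<1/2$, then also $J^j-J^*\asymp j^{-\alpha}$.

By Lemma III.1, if $\alpha p^*<1$, the hypotheses hold for every $\bar J$ close to $J^*$. If they hold for $\bar J=J^0$, the conclusion has probability one.

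*Proof.* Choose $\bar p(\bar J)<q<q_1<1/\alpha$, with $q_1>2$ if $\alpha<1/2$.

*Step 1: uniform constants.* Around each feasible $z$ with $J(z)\le\bar J$, choose a neighborhood as follows. For trajectories in it, Lemma IV.1 and Proposition A.1(b) apply to the states at the contact times of $z$. We call these states *marked*. At the other intermediate states, $R$ is bounded above by a negative constant.

Take a finite subcover. There is $e_0>0$ such that it covers all trajectories with $J\le\bar J$ and $R\le e_0$. We assign each of them to one member of the cover. After decreasing $e_0$, formula (5) holds at marked states, and unmarked states pass the test, whenever $e_m\le e_0$. All constants are uniform over the cover. In particular, $b\ge b_0>0$ and $h$ is bounded.

*Step 2: the drift is positive.* Choose $\kappa>0$ with $\kappa\sup|h|\le\alpha b_0/2$. Call an iteration born at $n$ *favorable* if
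$$J^j\le\bar J,\qquad e_n\le e_0,\qquad\|\widehat{\mathbb P}_n-\mathbb P\|_1\le\kappa\theta_n.$$
At its marked states, $R_n\le0$ and (5) give $-R(x)\ge(1-\alpha/2)\theta_nb(x)$. By concavity, $(m+1)\theta_{m+1}-m\theta_m\le(1-\alpha)\theta_n$ for $m\ge n$. So (6) yields
$$Y_n(x)\ge0,\qquad Y_{m+1}(x)-Y_m(x)\ge-h_x(w_{m+1})+\tfrac\alpha2b_0\theta_n\quad(m\ge n).\tag{10}$$

Call a favorable iteration *persistent* if its slacks never become negative. Since $e_m\to0$, all but finitely many persistent iterations are permanent.

For a favorable birth in $[n,2n]$, (10) and Hoeffding's lemma show that $\exp(-cn^{-\alpha}Y_m(x))$ is a supermartingale. If all slacks are at least $s$ at a stopping time, the conditional probability that one of them later becomes negative is therefore at most
$$T\exp(-csn^{-\alpha}).\tag{11}$$

*Step 3: waiting for large slack.* Fix $\Lambda>1$ with $c\Lambda^{-q}\ge\Lambda^{-q_1}$, where $c$ is the constant of Proposition A.1(b). We define searches that observe the algorithm without affecting it.

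- A level-0 search waits for the next birth and returns that trajectory.
- A level-$(k+1)$ search runs a level-$k$ search and watches its output for at most $C\Lambda^{2k+2}$ samples. If the slacks stay nonnegative and at some time are all at least $\Lambda^{k+1}$, it returns the trajectory at that time. Otherwise it starts again.

The whole search halts if it meets an unfavorable birth.

By (10) and Proposition A.1(b), each round ends the search with conditional probability at least $\Lambda^{-q_1}$. Let $\Delta_k$ be the supremum, over starting histories, of the expected number of samples used by a level-$k$ search. Then
$$\Delta_0\le T,\qquad\Delta_{k+1}\le\Lambda^{q_1}(\Delta_k+C\Lambda^{2k+2}).$$
Since $q_1\ne2$, it follows that
$$\Delta_k\le C\Lambda^{k\max\{2,q_1\}}.\tag{12}$$

*Step 4: the case $\alpha<1/2$.* Let $n$ be a power of two, and choose $k$ with $\Lambda^k\asymp n^\alpha\log^2n$. Starting at sample $n$, run $\lceil\log^2n\rceil$ level-$k$ searches in succession.

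By (12) and Markov's inequality, they last beyond sample $2n$ with probability at most $n^{\alpha q_1-1+o(1)}$. By (11), the probability that some output returned by then is not persistent is at most $C\log^2n\,\exp(-c\log^2n)$. Both bounds are summable along the powers of two.

On $\mathcal E(\bar J)$, all late births are favorable by the LIL. By Borel–Cantelli, every late block $[n,2n]$ thus contains at least $\log^2n$ permanent births. Proposition V.1 gives convergence and the rate.

*Step 5: the case $\alpha=1/2$.* Now $q_1<2$. Let $G_m$ be the event that some iteration born after sample $m$ is persistent or has cost above $\bar J$. Suppose $n\ge m$ is large and
$$\|\widehat{\mathbb P}_n-\mathbb P\|_1\le\kappa\theta_n/2.\tag{13}$$

For a small fixed $\sigma\in(0,1)$, Kolmogorov's inequality gives $\|\widehat{\mathbb P}_{n'}-\mathbb P\|_1\le\kappa\theta_{n'}$ for all $n'\in[n,(1+\sigma)n]$, with conditional probability at least $3/4$. Choose the largest $k$ with $\Lambda^k\le\sigma'\sqrt n$. For a small fixed $\sigma'$, (12) shows that a level-$k$ search ends within $\sigma n$ samples with conditional probability at least $3/4$.

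So with probability at least $1/2$, the search meets a cost above $\bar J$ or returns a trajectory with slacks at least $\sigma'\sqrt n/\Lambda$ by sample $2n$. In the second case, Proposition A.1(b) raises the slacks to any fixed multiple of $\sqrt n$ with probability bounded below. For a large enough multiple, (11) is at most $1/2$. Hence $\Pr(G_m\mid\mathcal F_n)\ge c$ whenever (13) holds.

By the central limit theorem and the Hewitt–Savage law, (13) holds infinitely often a.s. Lévy's zero–one law then gives $\Pr(G_m)=1$ for all $m$. On $\mathcal E(\bar J)$ there are thus infinitely many permanent iterations, and Proposition V.1(i) applies. ∎

### B. Collapse above the threshold

To draw conclusions about the closed-loop cost, we must exclude tasks that are solved without learning, such as those with a horizon covering the whole task.

Say that the task *needs memory* if the following holds. For every finite family of feasible trajectories that avoids the contact states of $z^*$, there is $\eta>0$ such that $J^j\ge J^*+\eta$ whenever $\mathcal S^{j-1}$ is that family and $e_{N_{j-1}}\le\eta$. Proposition VI.1 gives a sufficient condition.

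**Theorem VI.2** *(Collapse):* Let $0<\alpha\le1/2$, and let the radii satisfy
$$\theta_n+n|\theta_{n+1}-\theta_n|\le n^{-\alpha+o(1)}.\tag{14}$$
If $\alpha p^*>1$, there are $\bar J>J^*$ and $c>0$ such that the following hold.

(i) Almost surely on $\mathcal E(\bar J)$, only finitely many trajectories are permanent. The iterations $j$ at which $\mathcal S^j$ contains nothing else have lower density at least $c$.

(ii) With probability one, $\limsup_jV^j>J^*$.

(iii) If the task needs memory, then $\limsup_jJ^j>J^*$ with probability one, and a.s. on $\mathcal E(\bar J)$,
$$\liminf_{M\to\infty}\frac1M\sum_{j\le M}(J^j-J^*)>0.$$

*Proof.* Choose $\gamma<\gamma'<\alpha$ and $q<p^*$ with $\gamma q>1$. Then $q>2$. By the LIL, $e_n\le n^{-\gamma'}$ for all large $n$ a.s.

Choose neighborhoods of $x^*_{t_1},\dots,x^*_{t_d}$ on which Lemma IV.1 and Proposition A.1(a) apply. We also require $h_x(w^+)\ge2c_1>0$ on the first neighborhood, for a fixed outcome $w^+$.

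Call iteration $j$, born at $n$, *tight* if $j$ exceeds a large deterministic constant, $e_n\le n^{-\gamma'}$, and each $x^j_{t_k}$ lies in its neighborhood with $R_n(x^j_{t_k})=0$. Let $\mathcal T$ be the event that all late iterations are tight. By Lemma V.2, $\mathcal E(\bar J)\subset\mathcal T$ up to a null set, for $\bar J$ close to $J^*$. We prove the statements about $\mathcal E(\bar J)$ on the larger event $\mathcal T$.

*Step 1: lifetimes.* Let $j$ be tight and born at $n\ge j$, and let $x=x^j_{t_k}$. Then $|R(x)|\le n^{-\gamma'}$. By (6) and (14),
$$Y_n(x)=0,\qquad Y_{m+1}(x)-Y_m(x)=-h_x(w_{m+1})+O(n^{-\gamma'})\quad(m\ge n).\tag{15}$$
Moreover, $\|\widehat{\mathbb P}_m-\widehat{\mathbb P}_n\|_1\le2(m-n)/n$. So $Y_m=-mR_m$ for $n\le m\le n+n^{2\gamma}+T$.

Let $L_j$ be the number of sets $\mathcal S^k$, $k\ge j$, that store iteration $j$. Tests are at most $T$ samples apart, and slack increments are bounded. Hence $L_j>\ell$, with $\ell\le j^{2\gamma}$, forces all slacks to stay above a fixed constant $-a$ for $\ell$ samples. The drift in (15) is $o(\ell^{-1/2})$, uniformly over such $\ell$. Proposition A.1(a) gives
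$$\Pr(L_j>\ell\mid\mathcal F_{N_{j-1}})\le C\ell^{-q/2}\qquad(j\text{ tight},\ 1\le\ell\le j^{2\gamma}).\tag{16}$$

Since $\sum_jj^{-\gamma q}<\infty$, a.s. on $\mathcal T$ there is $j_0$ such that every $j>j_0$ is tight with $L_j\le j^{2\gamma}$. In particular, only finitely many iterations are permanent.

*Step 2: old trajectories are usually absent.* Let $I_j^\ell$ be the indicator that $j$ is tight, $\ell\le j^{2\gamma}$ and $L_j>\ell$. For a power of two $\ell_0$, put
$$U_M:=\sum_{j\le M}\ \sum_{\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}}2\ell I_j^\ell .$$
We claim that $\limsup_MU_M/M\le C\ell_0^{1-q/2}$ a.s. Since $U_M$ is nondecreasing, it suffices to let $M$ run through powers of two.

By (16), the terms with $\ell>M^{1/4}$ have total expectation at most $CM^{1-(q-2)/8}$. They are therefore $o(M)$ a.s.

For $\ell\le M^{1/4}$, center $I_j^\ell$ by its conditional mean given $\mathcal F_{N_{j-1}}$. These means contribute at most $CM\ell_0^{1-q/2}$. Since $I_j^\ell$ is $\mathcal F_{N_{j+\ell}}$-measurable, centered terms whose indices differ by more than $\ell$ are uncorrelated. The centered part thus has $L^2$ norm at most
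$$\sum_\ell2\ell\sqrt{(2\ell+1)M}\le CM^{7/8}.$$
By Chebyshev's inequality and Borel–Cantelli, it is also $o(M)$ a.s. This proves the claim.

Fix $\ell_0$ so that the bound in the claim is at most $1/2$. Let $A_k$ be the event that $\mathcal S^k$ stores no iteration from $(j_0,k-\ell_0]$. An iteration $j>j_0$ can violate $A_k$ only if $L_j>\ell_0$. It then does so for at most $L_j\le\sum_\ell2\ell I_j^\ell$ values of $k$. So on $\mathcal T$, the events $A_k$ occur with lower density at least $1/2$.

*Step 3: a short run of samples deletes the rest.* By (15), the iterations in $(k-\ell_0,k]$ have slacks at most a constant $C_1$ at sample $N_k$, for large $k$. Put $\bar m=T+\lceil C_1/c_1\rceil+1$. Let $B_k$ be the event that the $\bar m$ samples after $N_k$ all equal $w^+$. Its conditional probability given $\mathcal F_{N_k}$ is $\pi_0:=\mathbb P(w^+)^{\bar m}$.

For each fixed value of $j_0$, the variables $\mathbf 1_{A_k}(\mathbf 1_{B_k}-\pi_0)$ are bounded martingale differences along each residue class of $k$ modulo $\bar m$. Their averages tend to zero a.s. There are countably many values of $j_0$, so on $\mathcal T$ the events $A_k\cap B_k$ occur with lower density at least $\pi_0/2$.

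Suppose $A_k\cap B_k$ occurs for a large $k$. Let $k'$ be the last iteration with $N_{k'}\le N_k+\bar m$, so that $N_{k'}-N_k>C_1/c_1$. By (15), every sample in the run lowers the slack at the first contact by at least $c_1$. Hence the iterations in $(k-\ell_0,k]$ are deleted by test $k'$. The iterations in $(k,k']$ start with zero slack and fail their first test.

Thus $\mathcal S^{k'}$ stores only iterations up to $j_0$. For large $k$, only the permanent ones among these remain. Since $k<k'\le k+\bar m$, this proves (i) with $c=\pi_0/(2\bar m)$.

*Step 4: costs.* Let $x$ be a contact state of $z^*$. Then $Y_m(x)\le-\sum_{i\le m}h_x(w_i)$, and the right side has lower limit $-\infty$ a.s. Its increments are bounded, so the same holds along the test times. Hence no permanent trajectory visits $x$, and every permanent trajectory costs more than $J^*$. By (i), this gives (ii) on $\mathcal E(\bar J)$. Outside that event, $\limsup V^j\ge\bar J$.

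Now suppose the task needs memory. On $\mathcal T$, (i) gives $\eta>0$ such that $J^j\ge J^*+\eta$ with positive lower density. Since $\liminf J^j\ge J^*$ by compactness, the average excess cost has positive lower limit.

Finally, suppose that $\mathcal E(\bar J)$ fails while $\limsup J^j\le J^*$. Then $J^j<\bar J$ for all $j$ beyond some $j_1$, but $V^k>\bar J$ infinitely often. At all large such $k$, the set $\mathcal S^k$ consists exactly of the permanent iterations up to $j_1$. So $J^{k+1}\ge J^*+\eta$ infinitely often for some $\eta>0$, a contradiction. ∎

**Remark VI.1** *(Consequences for tuning):* Near the optimum, the supremum of the convergence exponents attainable with the radii of Theorem VI.1 is $\min\{1/2,1/p^*\}$. The constant $\bar\theta$, and hence the confidence level, does not move the threshold. The standard choice $\alpha=1/2$ is above the threshold if three contacts are uncorrelated or if two are negatively correlated. The latter occurs whenever their sets $\mathcal W_+$ are disjoint, as for contacts endangered by opposite displacements of one obstacle. •

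**Proposition VI.1** *(Tasks that need memory):* Let $f(x,u)=f_0(x)+Gu$, with $G$ and $Df_0(x)$ invertible. Let $\tilde r=r_x(x)+r_u(u)$, with $r_u$ strictly convex. Suppose that trajectories of cost at most $J^0$ have inputs in the interior of $\mathcal U$. Suppose also that $z^*$ has a contact $t\ge K$ and no active state or risk constraint at times $t-K+1,\dots,t-1$. Then the task needs memory.

*Proof.* Otherwise some fixed finite family avoiding $x_t^*$ produces closed loops that converge to $z^*$ as the estimation error tends to zero. Consider the plans at time $t-K$. Their first input and first two states converge to those of $z^*$.

Suppose convergence is known up to $x_k$, where $t-K<k<t$. The state $x_k$ can be varied freely by adjusting $u_{k-1}$ and $u_k$. So the plans, like $z^*$, satisfy
$$\nabla r_x(x_k)+G^{-\top}\nabla r_u(u_{k-1})=Df_0(x_k)^\top G^{-\top}\nabla r_u(u_k).$$
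The map $\nabla r_u$ is continuous and injective on the compact set $\mathcal U$. Hence $u_k\to u_k^*$ and $x_{k+1}\to x^*_{k+1}$. By induction, the terminal states converge to $x_t^*$. This is impossible, because they lie in a finite set that excludes it. ∎

## VII. Staircase Radii

Smooth radii give each stored trajectory a small gain in margin at every sample. Concentrating the same total decrease into rare steps gives a few trajectories enough margin to survive forever.

Let $a_k=k^{2/5}$ for $k\ge0$. Let *epoch* $k$ consist of the integers $n$ with $a_k\le\log n<a_{k+1}$, and set
$$\theta_n=\vartheta_k:=\bar\theta(1+a_k)\exp(-a_k/2)\qquad\text{in epoch }k.\tag{17}$$
The ratio of (17) to $\bar\theta(1+\log n)/\sqrt n$ tends to one. The latter sequence satisfies (14) with $\alpha=1/2$.

**Theorem VII.1** *(Convergence for every exit exponent):* Use the radii (17) with $\bar\theta>0$, and let $\bar J$ be admissible. Then a.s. on $\mathcal E(\bar J)$,
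$$z^j\to z^*,\qquad J^j-J^*\asymp\frac{\log j}{\sqrt j}.$$
Moreover, let $\zeta\in(0,1)$. If $\bar\theta$ exceeds a constant depending only on $\zeta$ and $(\mathcal W,\varrho)$, then with probability at least $\zeta$ all states of all iterations satisfy the true risk constraint.

*Proof.* Let $k$ be large and let $n$ be the first index of epoch $k$. Since $a_{k+1}-a_k\asymp a_k^{-3/2}$, the epoch has length of order $n(\log n)^{-3/2}$, and
$$\vartheta_k-\vartheta_{k+1}\asymp n^{-1/2}(\log n)^{-1/2}.$$
For $m$ in epoch $k$ or $k+1$, write
$$\widehat{\mathbb P}_m-\widehat{\mathbb P}_n=\frac1m\sum_{i=n+1}^m(\mathbf 1_{w_i}-\mathbb P)-\frac{m-n}m(\widehat{\mathbb P}_n-\mathbb P).$$
By the maximal form of Hoeffding's inequality, the norm of the first term exceeds $n^{-1/2}(\log n)^{-5/8}$ for some such $m$ with probability at most $C\exp(-ck^{1/10})$. This is summable in $k$. By the LIL, the second term is $o(n^{-1/2}/\log n)$.

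Hence a.s., for all large $k$, any two empirical distributions from epochs $k$ and $k+1$ are within Wasserstein distance $\vartheta_k-\vartheta_{k+1}$. Summing over epochs and using the triangle inequality gives
$$\mathcal D_m\subset\mathcal D_{m'}\quad\text{whenever }m'\text{ is large and }m\text{ lies in a later epoch than }m'.$$

The last iteration born in an epoch is tested only in later epochs. For all late epochs it is therefore permanent. Each block $[n,2n]$ contains on the order of $(\log n)^{3/2}$ epochs, so Proposition V.1 gives convergence and the rate.

For safety, note that $n\theta_n^2\ge\bar\theta^2\max\{1,\log n\}^2$. The Wasserstein distance is at most $\operatorname{diam}(\mathcal W)$ times the total variation distance. Hoeffding's inequality and a union bound over $n$ and over subsets of $\mathcal W$ give
$$\Pr(\exists n:\mathbb P\notin\mathcal D_n)\le2^{|\mathcal W|}\sum_{n\ge1}\exp\Big(-\frac{2\bar\theta^2\max\{1,\log n\}^2}{\operatorname{diam}(\mathcal W)^2}\Big).$$
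The right side tends to zero as $\bar\theta\to\infty$. Outside this event, $R\le R_n$ for every $n$. ∎

## VIII. Example

We give a convex family that meets the standing assumptions of [1] and on which the results are global.

*1) Setup:* Fix $d\ge1$. The state $(s,y)$ consists of a clock and a lateral position, with dynamics
$$s^+=\min\{s+1,d+2\},\qquad y^+=y+u .$$
Let $x_S=(0,0)$, $x_F=(d+2,0)$, $\mathcal U=[-4,4]$ and
$$\mathcal X=\big(\{0,\dots,d+1\}\times[-1,2]\big)\cup\{x_F\}.$$
Let $w=(w^{(1)},\dots,w^{(d)})$ have any distribution of full support on $\{0,1\}^d$ with $\mathbb P(w^{(k)}=1)=1/4$. For $2\le s\le d+1$, put
$$r=1+u^2+(y-5)^2,\qquad g=y+w^{(s-1)}.$$
At the other states $g=0$. The cost is $r=1+u^2$ for $s\in\{0,1\}$ and $r=u^2$ at $x_F$. Take $\beta=1/2$, $\delta=1$ and $K=2$, and let $z^0$ have $y\equiv0$.

*2) Results:*

**Proposition VIII.1** *(Global threshold):* In this family, $p^*$ is the exit exponent of $(w^{(k)}-1/4)_{k\le d}$. Each of the following holds with probability one.

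(i) Let $\theta_n=\bar\theta n^{-\alpha}$ with $0<\alpha\le1/2$. If $\alpha p^*<1$, then $J^j\to J^*$. If $\alpha p^*>1$, the regret $\sum_{j\le M}(J^j-J^*)$ grows linearly in $M$.

(ii) Let $p^*>2$. The regret grows linearly for $\theta_n=\bar\theta(1+\log n)/\sqrt n$, and it is $O(\sqrt M\log M)$ for the radii (17).

*Proof.* The true risk constraints read $y_s\le1/2$ for $2\le s\le d+1$. The corresponding states are simple, with $h=2w^{(s-1)}-1/2$, and we may take $w^\circ=0$.

Problem (3) is a strongly convex quadratic program. Its solution has $y_1=1/4$ and $y_2=\dots=y_{d+1}=1/2$, with multipliers $9-2(2y_s-y_{s-1}-y_{s+1})>0$. Input constraints are never active, and at most one inequality is active at each state. So every feasible trajectory is regular, $J^0$ is admissible, and $\bar p(J^0)=p^*$. Theorems VI.1 and VII.1 therefore apply on a certain event.

For any data, the robust constraint at clock $s\in\{2,\dots,d+1\}$ is an upper bound on $y_s$ that lies in $[0,1]$. Given its terminal position $y'$, the controller chooses $y_s$ to minimize
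$$(y_s-y_{s-1})^2+(y_s-5)^2+(y'-y_s)^2.$$
The unconstrained minimizer $(y_{s-1}+5+y')/3$ is at least $1$, so the bound is always attained. The bounds tend to $1/2$. Hence the event $\mathcal T$ in the proof of Theorem VI.2 has probability one.

Finally, the controller chooses $y_1=y'/2$, where $y'$ is a stored position at clock $2$. A finite family that avoids $y'=1/2$ keeps $y_1$ away from $1/4$. So the task needs memory, and the proof of Theorem VI.2(iii) gives linear regret on $\mathcal T$. ∎

For independent coordinates, the threshold is $\alpha d=1$. For $d=2$ and $\alpha=1/2$, the algorithm converges if the two coordinates are positively correlated and has linear regret if they are negatively correlated. The control problem (3) is the same in both cases, since it depends only on the marginals.

## IX. Conclusions

For regular tasks of bounded duration with finitely supported uncertainty, convergence of iterative risk-constrained MPC near the optimum is governed by the product $\alpha p^*$. Above the threshold, the risk estimates are consistent, but the deletion rule repeatedly erases the progress made. Staircase radii remove this obstruction without changing the algorithm. The boundary case $\alpha p^*=1$, continuous distributions, and tasks that reach the target only asymptotically remain open.

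## References

[1] A. Zolanvari and A. Cherukuri, "Iterative risk-constrained model predictive control: A data-driven distributionally robust approach," arXiv:2308.11510, 2023.

[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[3] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," arXiv:2010.15153.

[4] W. Hashimoto, K. Hashimoto, and M. Kishida, "MM-LMPC: Multi-modal learning model predictive control via mode-specific terminal design and bandit-based exploration," arXiv:2609.15623, 2026.

[5] A. Zolanvari and A. Cherukuri, "Wasserstein distributionally robust risk-constrained iterative MPC for motion planning: Computationally efficient approximations," arXiv:2310.04141, 2023.

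[6] M. Bujarbaruah, C. Vallon, and F. Borrelli, "Learning to satisfy unknown constraints in iterative MPC," arXiv:2006.05054, 2020.

[7] M. Schuurmans and P. Patrinos, "A general framework for learning-based distributionally robust MPC of Markov jump systems," arXiv:2106.00561.

[8] R. D. DeBlassie, "Exit times from cones in $\mathbb R^n$ of Brownian motion," *Probab. Theory Related Fields*, vol. 74, 1987.

[9] R. Bañuelos and R. G. Smits, "Brownian motion in cones," *Probab. Theory Related Fields*, vol. 108, pp. 299–319, 1997.

[10] D. Denisov and V. Wachtel, "Random walks in cones," *Ann. Probab.*, vol. 43, pp. 992–1044, 2015.

[11] I. M. MacPhee, M. V. Menshikov, and A. R. Wade, "Moments of exit times from wedges for non-homogeneous random walks with asymptotically zero drifts," *J. Theoret. Probab.*, vol. 26, 2013.

[12] K. Burdzy, "Brownian paths and cones," *Ann. Probab.*, vol. 13, 1985.

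[13] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Ann. Statist.*, vol. 49, 2021.

[14] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[15] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

## Appendix

Much sharper estimates are known for a fixed random walk [10]. We need bounds that are uniform under perturbations of the increments and tolerate a small drift. We derive them from (2) by a standard multiscale argument.

**Proposition A.1** *(Uniform survival estimates):* Let $h$ be as in Section II, with exponent $p$. For a mean-zero $h':\mathcal W\to\mathbb R^d$, put $X_k=-\sum_{i\le k}h'(w_i)$.

(a) For $0<q<p$ there are $\epsilon,C>0$ such that, if $\|h'-h\|\le\epsilon$, $a\ge1$ and $m\ge1$,
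$$\Pr\big(X_k\ge-a-\epsilon k/\sqrt m\ \text{ for all }k\le m\big)\le C(a/\sqrt m)^q .$$

(b) For $q>p$ there are $\epsilon,c,C>0$ such that the following holds if $\|h'-h\|\le\epsilon$, $s\ge0$ and $s'\ge\max\{s,1\}$. With probability at least $c(\max\{s,1\}/s')^q$, there is $k\le Cs'^2$ such that $s+X_k\ge s'$ and $s+X_i\ge0$ for all $i\le k$.

*Proof.* The walk is a linear image of the centered multinomial walk. By Donsker's theorem, $X_{\lfloor s^2\cdot\rfloor}/s$ converges in law to $B$ as $s\to\infty$ and $h'\to h$ jointly. We omit integer rounding below.

(a) Choose $q'\in(q,p)$ and put $\Lambda=t^{q'/(2q)}$, so that $\Lambda/\sqrt t$ is a positive power of $t$. By (2) and Gaussian tail bounds, for a large fixed $t$ the closed event
$$\{B\ge-2\text{ on }[0,t]\}\ \cup\ \Big\{\max_{[0,t]}\|B\|_\infty\ge\Lambda-3\Big\}$$
has probability less than $\Lambda^{-q}$. The same bound therefore holds for the walk at every scale $s\ge\bar s$, provided $\bar s$ is large and $\epsilon$ is small. We take $\epsilon\le1/t$, and $\bar s\geq1$ larger than every jump.

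Let $Z_k=a+X_k+\epsilon k/\sqrt m$ and $s_i=a\bar s\Lambda^i$. Let $I$ be the largest integer with $ts_I^2\le m$. If $I\le0$, the claim holds by the choice of $C$.

Otherwise, split time into stages $i=0,\dots,I-1$. Stage $i$ ends after $ts_i^2$ steps, or earlier if the increment of $X$ during the stage reaches norm $(\Lambda-3)s_i$. The stages fit within $m$ steps, and the drift accumulated in stage $i$ is at most $s_i$. By induction, $Z\le s_i$ at the start of stage $i$.

If $Z$ stays nonnegative through a stage, then either the increment of $X$ reaches norm $(\Lambda-3)s_i$, or it stays at least $-2s_i$ for $ts_i^2$ steps. This has conditional probability at most $\Lambda^{-q}$. The probability in (a) is thus at most $\Lambda^{-qI}\le C(a/\sqrt m)^q$.

(b) Choose $q'\in(p,q)$ and put $\Lambda=t^{q'/(2q)}$, so that $t/\Lambda^2$ is a positive power of $t$. Each coordinate of $B$ has positive variance. So for large $C_1$, at each multiple of $C_1\Lambda^2$, some coordinate lies in $[-\Lambda,\Lambda]$ with probability at most $1/2$, given the path up to the preceding multiple.

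Consider the open event that $B>\Lambda$ at some time up to $t$, before any coordinate has reached $-1$. By (2), its probability is at least
$$ct^{-p/2}-2^{-\lfloor t/(C_1\Lambda^2)\rfloor},$$
which exceeds $\Lambda^{-q}$ for a large fixed $t$.

Hence, for large $\bar s$ and small $\epsilon$, a walk with all coordinates at least $s\ge\bar s$ reaches height $\Lambda s$ in all coordinates within $ts^2$ steps, while staying nonnegative, with probability at least $\Lambda^{-q}$. Iterating with the strong Markov property proves (b) for $s\ge\bar s$. For $s<\bar s$, first use a run of the outcome $w^\circ$. A run of bounded length raises all coordinates to $\bar s$ and has probability bounded below. ∎
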